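# Separating Prediction from Treatment Choice when Welfare Varies with Covariates: The Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

A researcher predicts the probability of a binary event at each value of a covariate x. Planners, whose x-specific welfare functions the researcher does not know, compare the predictions with thresholds and choose treatments. This paper determines how much this division of labor can raise maximum regret (MR). Let welfare have unit scale, and let V be a planner's minimax regret with direct access to the data. For any finite covariate space and any known state space and sampling process, one deterministic predictor gives every planner MR at most $10\sqrt V$, plus an arbitrarily small slack. For randomized predictors and planners with $V\le\varepsilon$, the best guarantee valid in all such environments is characterized exactly. It lies between $\sqrt\varepsilon/2$ and $\sqrt{2\varepsilon/3}$ when $\varepsilon\le 1/4$. This worst-case guarantee cannot be improved by optimizing thresholds ex ante, nor by basing treatment at each x on any other report with a fixed number of bits. The square root is unavoidable even with random sampling from a correctly specified sparse linear probability model. The upper bounds extend to any finite number of treatments, with constants at most doubled.

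## 1. Introduction

The person who analyzes data is often not the person who acts on them. A research team publishes a risk calculator. Clinicians and guideline panels then enter a patient's covariates, read off a probability of illness, and compare it with a threshold that reflects their own assessment of harms and benefits. Statistical decision theory (Wald, 1950) would instead have each of them take the data and solve a separate decision problem.

Dominitz and Manski (2025) call the choice of a predictor and of x-specific thresholds the *prediction-threshold* problem, and they evaluate it by maximum regret (MR). They observe that the two choices can be separated at no cost when unlimited data reveal the true conditional probabilities. They caution that choosing the predictor first and the thresholds second is generally suboptimal with misspecified models, and they illustrate the loss numerically with four covariate values.

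This leaves open how large the loss from separation must be. The researcher might simply have chosen a poor predictor. Alternatively, there might be settings where many planners could each make nearly optimal decisions from the data, yet any single prediction leaves one of them far from optimal. The second possibility is a serious one when welfare varies with x. There are then exponentially many types of planner, and each would use the data to learn about a different part of the covariate space.

This paper finds the worst-case loss. There are three findings.

First, one deterministic predictor gives every planner MR of order at most the square root of that planner's own minimax regret. The bound does not depend on the number of covariate values, the state space, or the sampling process. It requires neither that event probabilities be identified nor that they be accurately estimable.

Second, suppose the aim is to serve all planners whose minimax regret is at most $\varepsilon$, and the predictor may be randomized. The best guarantee valid in all environments is a number $\Pi(\varepsilon)$ of order $\sqrt\varepsilon$, defined by a variational problem on the unit interval. It is approached by reporting one probability for each x and using the ordinary cost-benefit thresholds. No x-specific report of bounded length has a better guarantee, however planners decode it. In this worst-case sense, a predicted probability is an optimal way to communicate with unknown planners.

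Third, the square root appears in a familiar statistical setting. With N random observations from a correctly specified sparse model with $N^2$ covariates, each of a group of planners can attain MR of order $(\ln N/N)^2$. Any common predictor leaves one of them with MR of order at least $\ln N/N$, whatever thresholds they choose. Thus correct specification does not make separation costless in finite samples.

The predictors are constructed by polling hypothetical planners. Each member of a panel applies its own near-minimax rule to the data, and the share who would treat a person is converted into a probability. The key step is to choose the panel, by a fixed-point argument, so that it adequately represents every planner to be served.

Section 2 sets out the problem. Section 3 states the main theorems and proves the upper bounds. Section 4 gives the lower bounds. Section 5 treats general welfare functions, and Section 6 concludes.

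**Related Literature.** Converting the votes of cost-sensitive classifiers into a probability is an idea of Langford and Zadrozny (2005). The goal of one predictor for many losses is that of research on omniprediction (Gopalan et al., 2022). The guarantees in that research rely on random sampling and on limits to the complexity of the users' objectives or benchmark rules. Neither is assumed here. Supplemental Appendix A compares the results and credits other ideas used in the proofs.

## 2. Joint and Sequential Choice of Predictions and Thresholds

### 2.1. Binary Treatment Choice

Let X be a finite covariate space with distribution P, and let S be any state space. State s specifies event probabilities $p_{sx}=P_s(y=1|x)$ and a distribution $Q_s$ for the data $\psi$. These objects constitute an *environment*, which is known to everyone. The distributions $Q_s$ are unrestricted. They may describe a random sample, a selected sample, or the limit of an estimate, and distinct states may share the same event probabilities.

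I use the welfare normalization of Dominitz and Manski. Treatment A yields expected welfare $1-p_{sx}$ and treatment B yields $U_{xB}$. Hence B is better when $p_{sx}$ exceeds $t_x=1-U_{xB}$. A *planner* is a vector $t\in[0,1]^X$. If the event probability is p and the threshold is $\tau$, assigning a fraction a to treatment B has regret

$$(1)\qquad r(a,p,\tau)=(1-a)(p-\tau)^++a(\tau-p)^+=(p-\tau)^+-a(p-\tau).$$

A statistical decision function (SDF) $\delta$ maps the data measurably into $[0,1]^X$. Define

$$(2)\qquad MR(\delta,t)=\sup_{s\in S}\sum_xP(x)\,E_s\,r[\delta_x(\psi),p_{sx},t_x],\qquad V(t)=\inf_\delta MR(\delta,t).$$

The benchmark V(t) permits every SDF, including fractional and randomized ones. It is therefore no larger than the MR of any jointly chosen prediction-threshold pair.

Regret (1) is 1-Lipschitz in $\tau$. Thus V is 1-Lipschitz in the maximum norm, and thresholds equal to 0 or 1 in the examples below can be moved into (0,1) with arbitrarily small effect.

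### 2.2. Reporting to Many Planners

A *predictor* $\varphi$ maps the data into $[0,1]^X$. A randomized predictor may also use an independent random draw. Write $MR(\varphi,t)$ for the MR of the plug-in rule, which assigns B at x if $\varphi_x(\psi)>t_x$. All upper bounds below use this rule.

The lower bounds allow much more. In a *reporting scheme*, the researcher sends a report $w_x(\psi)$ for each x, taking values in an arbitrary set. Planner t then assigns a fraction $a_x[t,w_x(\psi)]$ to B, the functions $a_x$ being fixed ex ante. Say that the scheme has *size K* if, for every x, every m, and every m planners $t^1,\dots,t^m$, the vector

$$(3)\qquad [a_x(t^1,w),\dots,a_x(t^m,w)]$$

takes at most $(m+1)^K$ values as w varies. Three examples are:

- A real-valued prediction, with arbitrary x-specific thresholds chosen by each planner, has size 1.
- A report of K bits, decoded in any manner, has size K.
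- A report of K real numbers, to which each planner applies its own linear threshold rule, has size K. This follows from the usual count of the regions cut out by m half-spaces.

A randomized scheme has size K if each realization does. The substantive restriction is the one present in the prediction-threshold problem: treatment at x depends on the data only through the report for x.

### 2.3. The Price Function

Call a pair $(\tau,p)$ of finitely supported random variables in [0,1] *calibrated* if $E(p|\tau)=\tau$. Let $\tau'$ have the distribution of $\tau$ and be independent of the pair. Put

$$(4)\qquad e=E(p-\tau')^+-E(\tau-\tau')^+,\qquad \ell=E(p-\tau)^+ .$$

By (1), $e=E\,r(1[\tau>\tau'],p,\tau')\ge0$. Thus e is the regret from predicting p by $\tau$ when the threshold is unrelated to the prediction. The quantity $\ell$ is the regret when the threshold coincides with the prediction. Let $\mathcal A$ be the convex hull of all points $(e,\ell)$ generated by calibrated pairs, and define

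$$(5)\qquad \Pi(\varepsilon)=\sup\{\ell:(e,\ell)\in\mathcal A,\ e\le\varepsilon\}.$$

The function $\Pi$ is concave and nondecreasing. It has a dual form that will be used to construct predictors. For $\lambda>0$ and a finitely supported distribution function F on [0,1], let

$$(6)\qquad H^+(\tau,\beta)=\int_\tau^1[1+\beta-\lambda F(z)]^+dz,\qquad H^-(\tau,\beta)=\int_0^\tau[\lambda F(z)-\beta]^+dz .$$

The difference $H^+-H^-$ is continuous, nondecreasing in $\beta$, and nonincreasing in $\tau$. It is nonpositive at $\beta=-1$ and nonnegative at $\beta=\lambda$. Let $\beta_F(\tau)$ be its smallest zero in $[-1,\lambda]$. Then $\beta_F$ is nondecreasing in $\tau$. The common value of $H^+$ and $H^-$ at this zero is

$$(7)\qquad h_F(\tau)=\min_\beta\max\{H^+(\tau,\beta),H^-(\tau,\beta)\}.$$

Let $\Gamma(\lambda)=\sup_F\int h_F\,dF$.

**Lemma 1.** *For $\varepsilon>0$,*

$$(8)\qquad \Pi(\varepsilon)=\inf_{\lambda>0}\,[\lambda\varepsilon+\Gamma(\lambda)]\le\sqrt{2\varepsilon/3}.$$

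*Moreover, $\Pi(\varepsilon)\ge\sqrt\varepsilon/2$ for $\varepsilon\le1/4$, and $\liminf_{\varepsilon\to0}\Pi(\varepsilon)/\sqrt\varepsilon\ge1/\sqrt2$.*

*Proof.* If $\tau$ has distribution F, then $\ell-\lambda e=E f_\tau(p)$, where
$$f_\tau(p)=(p-\tau)^+-\lambda\int_\tau^pF(z)\,dz .$$
Fix $\tau$. The maximum of $Ef_\tau(p)$ over distributions of p with mean $\tau$ is the concave envelope of $f_\tau$ at $\tau$. It is attained with at most two support points, and it equals
$$\inf_\beta\max_{p\in[0,1]}[f_\tau(p)+\beta(p-\tau)].$$
Because F is nondecreasing, the inner maximum is $H^+(\tau,\beta)$ over $p\ge\tau$ and is $H^-(\tau,\beta)$ over $p\le\tau$. So the envelope is $h_F(\tau)$, and $\Gamma(\lambda)=\sup_{\mathcal A}(\ell-\lambda e)$.

It follows that $\Pi(\varepsilon)\le\lambda\varepsilon+\Gamma(\lambda)$. Conversely, let $\lambda_0\ge0$ be a supergradient of $\Pi$ at $\varepsilon$. For $\lambda>\lambda_0$ and $(e,\ell)\in\mathcal A$,
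$$\ell-\lambda e\le\Pi(e)-\lambda_0e\le\Pi(\varepsilon)-\lambda_0\varepsilon .$$
Letting $\lambda\downarrow\lambda_0$ proves the equality in (8).

To bound $\Gamma$, take $v\in(0,\lambda)$ and the atom $\tau(v)$ of F satisfying $\lambda F(\tau-)<v\le\lambda F(\tau)$. Put $b=v-\beta_F(\tau)$ and $D(z)=|\lambda F(z)-v|$. At $\beta_F(\tau)$, the integrands in (6) are $(1-b-D)^+$ and $(b-D)^+$. Let $\bar b$ be the point of [0,1] nearest to b, and write $h_F=\bar bH^++(1-\bar b)H^-$. Both $\bar b(1-b-D)^+$ and $(1-\bar b)(b-D)^+$ are at most $[(1-D)^+]^2/4$. Therefore
$$\int h_F\,dF=\frac1\lambda\int_0^\lambda h_F[\tau(v)]\,dv\le\frac1{4\lambda}\int_0^1\!\int_0^\lambda\big[(1-|\lambda F(z)-v|)^+\big]^2dv\,dz\le\frac1{6\lambda}.$$
Minimizing $\lambda\varepsilon+1/(6\lambda)$ completes the proof of (8).

For the lower bounds, first let $\tau=1/2$ with probability $\theta$, with p then equally likely to be 0 or 1, and let $\tau=p=1$ otherwise. This gives $(e,\ell)=(\theta^2/4,\theta/4)$. Next let $\tau$ be uniform on $\{1/n,\dots,(n-1)/n\}$, with $p=\tau\pm1/n$ equally likely. This gives $e=1/[2n(n-1)]$ and $\ell=1/(2n)$. Monotonicity of $\Pi$ yields the last claim. ∎

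## 3. Maximum Regret with One Predictor for All Planners

### 3.1. Findings

**Theorem 1 (exact worst-case price).** *Let $\varepsilon,\eta>0$.*

*(a) In every environment there is a randomized predictor with $MR(\varphi,t)\le\Pi(\varepsilon)+\eta$ for all t such that $V(t)\le\varepsilon$. There is a deterministic predictor with bound $2\Pi(\varepsilon)+\eta$.*

*(b) For every K there are an environment and a finite set of planners, each with $V(t)\le\varepsilon$, such that every reporting scheme of size K, randomized or not, gives some planner MR at least $\Pi(\varepsilon)-\eta$.*

The predictor in Theorem 1 depends on $\varepsilon$. The next theorem removes this dependence, at the cost of a larger constant.

**Theorem 2 (square-root law).** *In every environment and for every $\eta>0$, there is a deterministic predictor such that*

$$(9)\qquad MR(\varphi,t)\le10\sqrt{V(t)}+\eta\qquad\text{for all }t\in[0,1]^X .$$

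Consider any sequence of environments, in which sample size, the covariate space, and the state space may all change. Theorem 2 provides one sequence of plug-in predictors whose MR tends to zero for every sequence of planners who could achieve this by any method.

### 3.2. Panels of Planners

It suffices to construct decisions that are monotone in the threshold, on a finite grid. Let $G=\{0,1/n,\dots,(n-1)/n\}$, and let $\bar t$ round each coordinate of t down to G. Then $V(\bar t)\le V(t)+1/n$.

**Lemma 2.** *Let $a_x(\tau,\psi)\in[0,1]$ be nonincreasing in $\tau\in G$. For $t\in G^X$, let $a^t$ be the SDF that assigns $a_x(t_x,\psi)$ at x. There is a randomized predictor with $MR(\varphi,t)\le MR(a^{\bar t},\bar t)+1/n$ for all $t\in[0,1]^X$. It is deterministic if the $a_x$ take only the values 0 and 1.*

*Proof.* Draw $\xi$ uniformly from (0,1) and put $\varphi_x=n^{-1}\#\{\tau\in G:a_x(\tau,\psi)>\xi\}$. If $t_x<1$, then $\varphi_x>t_x$ exactly when $a_x(\bar t_x,\psi)>\xi$. If $t_x=1$, the plug-in rule chooses A and has no regret. Now use the Lipschitz property of (1). ∎

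Let $T\subset G^X$, and give each $t\in T$ an SDF $\delta^t$. A *panel* is a probability distribution $\nu$ on T. At covariate value x, its threshold distribution, its vote for B, and its mean regret are

$$(10)\qquad F_x(z)=\sum_t\nu(t)1[t_x\le z],\qquad q_x=\sum_t\nu(t)\delta^t_x(\psi),\qquad L_x=\sum_t\nu(t)\,r[\delta_x^t(\psi),p_{sx},t_x].$$

If every member has MR at most $\varepsilon$, then $\sum_xP(x)E_sL_x\le\varepsilon$ in every state. A panel that made no errors would have a vote near $F_x(p_{sx})$. The next lemma shows that departures from this vote are paid for in panel regret.

**Lemma 3.** *With $p=p_{sx}$,*

$$(11)\qquad \int_0^p[F_x(z)-q_x]^+dz+\int_p^1[q_x-F_x(z)]^+dz\le L_x .$$

*Proof.* By (1),
$$L_x=\int_0^p\sum_t\nu(t)(1-\delta^t_x)1[t_x\le z]\,dz+\int_p^1\sum_t\nu(t)\delta_x^t1[t_x>z]\,dz .$$
The first integrand is nonnegative and at least $F_x(z)-q_x$. The second is nonnegative and at least $q_x-F_x(z)$. ∎

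A vote is useful to a planner if, at most values of x, enough panel members have thresholds near the planner's own. An average member of any panel is well represented in this sense. The next lemma chooses the panel so that no planner is worse represented than average.

**Lemma 4.** *Let T be finite and nonempty, and let $g(\nu,t)$ be continuous in $\nu$. There is a panel with $g(\nu,t)\le\sum_{t'}\nu(t')g(\nu,t')$ for every $t\in T$.*

*Proof.* This is the argument of Nash (1951). Let $k(t)$ be the positive part of the left side minus the right side, and let $\bar k=\sum_tk(t)$. By Brouwer's theorem, the map $\nu\mapsto(\nu+k)/(1+\bar k)$ has a fixed point, where $k=\bar k\nu$. Some t in the support of $\nu$ has $k(t)=0$. Hence $\bar k=0$. ∎

### 3.3. Serving Planners with a Given Bound on Minimax Regret

*Proof of Theorem 1(a).* Let $T=\{\bar t:V(t)\le\varepsilon\}$, and give each member an SDF with MR at most $\varepsilon+2/n$. Fix $\lambda>0$ and put
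$$g(\nu,t)=\sum_xP(x)h_{F_x}(t_x).$$
This is continuous in $\nu$ by (6) and (7). Its $\nu$-average is $\sum_xP(x)\int h_{F_x}dF_x\le\Gamma(\lambda)$. By Lemma 4, choose a panel with $g(\nu,t)\le\Gamma(\lambda)$ for all $t\in T$.

Let $a_x(\tau,\psi)$ be the point of [0,1] nearest to $\lambda q_x-\beta_{F_x}(\tau)$. It is nonincreasing in $\tau$. Suppressing arguments, for every z,
$$1-a\le\lambda[F(z)-q]^++[1+\beta-\lambda F(z)]^+,\qquad a\le\lambda[q-F(z)]^++[\lambda F(z)-\beta]^+ .$$
If $p>\tau$, integrate the first inequality over $(\tau,p)$. If $p<\tau$, integrate the second over $(p,\tau)$. In either case (11) gives

$$(12)\qquad r[a_x(\tau,\psi),p_{sx},\tau]\le\lambda L_x+h_{F_x}(\tau).$$

Set $\tau=t_x$ for $t\in T$, average over x and $\psi$, and apply Lemma 2. Every planner with $V(t)\le\varepsilon$ obtains
$$MR(\varphi,t)\le\lambda(\varepsilon+2/n)+\Gamma(\lambda)+1/n .$$
Choose $\lambda$ to approach the infimum in (8), and then take n large. For a deterministic predictor, replace a by $1[a>1/2]$. This preserves monotonicity and at most doubles (1). ∎

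### 3.4. Serving All Planners at Once

A single panel would expose planners with easy problems to the errors of planners with hard ones. The remedy is a sequence of increasingly accurate panels. Each overrides its predecessors only when its vote is decisive.

*Proof of Theorem 2.* For $k=0,\dots,J$, put $c_k=(2/3)^k$ and $T_k=\{t\in G^X:V(t)<c_k^2\}$. Since $V\le1/2$, we have $T_0=G^X$. Omit empty levels. At level k, give each member an SDF with MR at most $c_k^2$.

*Choice of panels.* Given a panel on $T_k$, let $M_x(\tau)=[F_x(\tau-)+F_x(\tau)]/2$ and

$$(13)\qquad g_x(\tau)=\int_0^1\big[2c_k-|F_x(z)-M_x(\tau)|\big]^+dz .$$

Fix z. The number $F_x(z)$ is never interior to a jump interval $[F_x(\tau-),F_x(\tau)]$. So $v\mapsto[2c_k-|F_x(z)-v|]^+$ is convex on each such interval, and its value at the midpoint is at most its mean there. Summing over the jumps,
$$\int g_x\,dF_x\le\int_0^1\!\int_0^1[2c_k-|F_x(z)-v|]^+dv\,dz\le4c_k^2 .$$
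Lemma 4 provides a panel with $\sum_xP(x)g_x(t_x)\le4c_k^2$ for all $t\in T_k$. Index its quantities by k.

*The decision.* At $(x,\tau)$, level k recommends B if $q_{kx}-M_{kx}(\tau)>3c_k/4$. It recommends A if this difference is less than $-3c_k/4$, and it is silent otherwise. Follow the highest level that is not silent, and choose A if all are silent. As $\tau$ rises, each level can move only in the order B, silent, A. Hence the decision is nonincreasing in $\tau$, and Lemma 2 applies.

*Its regret.* Take $t\in G^X$, and let k be the highest level containing t. Either $k=J$ or $V(t)\ge c_{k+1}^2$, so
$$c_k\le\tfrac32\sqrt{V(t)}+c_J .$$
Suppose that $p=p_{sx}>\tau=t_x$ and that A is chosen. At least one of two cases holds.

(i) Some level $j>k$ recommends A. Then $F_{jx}(z)-q_{jx}>3c_j/4$ for $z>\tau$. By (11), $p-\tau\le4L_{jx}/(3c_j)$.

(ii) Level k does not recommend B. Then, for $z>\tau$,
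$$\tfrac54c_k\le2c_k+M_{kx}(\tau)-q_{kx}\le[F_{kx}(z)-q_{kx}]^++\big[2c_k-|F_{kx}(z)-M_{kx}(\tau)|\big]^+ .$$
Integrating over $(\tau,p)$ and using (11) gives $p-\tau\le4[L_{kx}+g_{kx}(\tau)]/(5c_k)$.

If $p<\tau$ and B is chosen, either a higher level recommends B or level k does not recommend A. The same two bounds follow from the second integral in (11). Adding the bounds and averaging, regret in every state is at most

$$(14)\qquad \frac{4(c_k^2+4c_k^2)}{5c_k}+\frac43\sum_{j>k}c_j\le\frac{20}3c_k\le10\sqrt{V(t)}+\frac{20}3c_J .$$

By Lemma 2, every $t\in[0,1]^X$ has
$$MR(\varphi,t)\le10\sqrt{V(t)+1/n}+20c_J/3+1/n .$$
Take n and J large. ∎

## 4. Limits on What Any Short Report Can Achieve

The lower bounds use a standard consequence of Hoeffding's lemma; see Boucheron, Lugosi, and Massart (2013, ch. 2). Let $W_1,\dots,W_m$ be independent with mean zero, $W_i$ lying in an interval of length $b_i$. For any finite nonempty set $\mathcal C\subset[0,1]^m$,

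$$(15)\qquad E\max_{a\in\mathcal C}\sum_ia_iW_i\le\Big(\tfrac12\ln|\mathcal C|\sum_ib_i^2\Big)^{1/2}.$$

Both proofs bound average regret under a fixed distribution on pairs of a state and a planner. It therefore suffices to consider nonrandomized schemes.

### 4.1. The Exact Lower Bound

Supplemental Appendix B proves Theorem 1(b) by turning any calibrated pair into an environment. The data are a list containing the true state and many decoys.

A planner whose thresholds are statistically related to the true state can identify that state, because the decoys are slightly less related to those thresholds. A planner whose thresholds are unrelated to the state can attain regret near e. Thus every planner has minimax regret at most about e.

The researcher, however, cannot tell which entry of the list is true. Each entry calls for advice to a different planner, and a short report cannot carry all of this advice. Some planner is left with regret near $\ell$.

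### 4.2. Random Sampling with a Correctly Specified Sparse Model

The sampling process in Section 4.1 is artificial. A conventional one gives a lower bound within a factor 1.64 of $\Pi(\varepsilon)$ when there are sufficiently many covariates.

Let $0<\varepsilon<1/4$ and $\theta=2\sqrt\varepsilon$. Let $x\in\{-1,0,1\}^d$ have independent components, each equal to 1 with probability $\theta/2$ and to $-1$ with probability $\theta/2$. One may think of d markers, each either absent or present in one of two forms. A state is a pair $(j,b)\in\{1,\dots,d\}\times\{-1,1\}$, with

$$(16)\qquad P_{j,b}(y=1|x)=(1+bx_j)/2 .$$

The data are N independent draws of (y,x). There are d planners. Planner k has $t_x=1/2$ when $x_k\ne0$ and $t_x=1$ otherwise, so its treatment is of value only to carriers of marker k.

**Theorem 3.** *In this environment, let $N\ge\theta^{-1}\ln(2/\theta)$. Each of the d planners has a deterministic plug-in rule with MR at most $\varepsilon$. Every reporting scheme of size K gives some planner MR at least*

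$$(17)\qquad \frac{\sqrt\varepsilon}2-\frac12\left[\frac{K\theta(1+\theta)^N\ln(d+1)}d\right]^{1/2}.$$

*Proof.* Planner k finds the first observation i with $x_{ik}\ne0$ and sets $\hat b=x_{ik}(2y_i-1)$. If there is none, it sets $\hat b=1$. It predicts $(1+\hat bx_k)/2$.

If $j\ne k$, the rule makes a costly error on a set of covariate values with probability $\theta^2/2$, losing 1/2 there. Regret is $\theta^2/4=\varepsilon$. If $j=k$, then $\hat b=b$ unless the sample contains no carrier. Regret is at most $(1-\theta)^N\theta/2\le\varepsilon$.

For the lower bound, draw (j,b) uniformly and evaluate planner j in state (j,b). Let $E_0$ denote expectation when the outcomes are fair coin flips independent of the covariates. The likelihood ratio of state (j,b) with respect to this distribution is
$$\Lambda_{j,b}=\prod_i[1+bx_{ij}(2y_i-1)].$$
Put $Z_j=(\Lambda_{j,1}-\Lambda_{j,-1})/2$. Under $E_0$, the variables $x_{ij}(2y_i-1)$ are independent and symmetric. Hence so are the $Z_j$, and
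$$E_0Z_j^2=\tfrac12[(1+\theta)^N-(1-\theta)^N]\le\tfrac12(1+\theta)^N .$$
Let $a_j(x,\psi)$ be the decision of planner j. Discard the nonnegative regret at $x_j=0$. By (1), average regret is at least
$$\frac\theta4-\frac1{2d}\sum_xP(x)\,E_0\sum_ja_j(x,\psi)\,x_jZ_j .$$
For each x, the vector $(a_1,\dots,a_d)$ lies in a fixed set with at most $(d+1)^K$ elements. Condition on the $|Z_j|$ and apply (15) with $b_j=2|x_jZ_j|$. By Jensen's inequality, the subtracted term is at most
$$(2d)^{-1}\big[K\ln(d+1)\,d\,\theta(1+\theta)^N\big]^{1/2}.$$
This proves (17). ∎

With the smallest permitted N, $\theta(1+\theta)^N\le4$, so the subtracted term in (17) is at most $[K\ln(d+1)/d]^{1/2}$. Take $d=N^2$, hold K fixed, and let $\varepsilon\to0$. Joint choice yields MR at most $(1+o(1))[\ln N/(2N)]^2$ for each planner. Sequential choice yields MR at least $(1-o(1))\ln N/(4N)$ for some planner.

For any larger N, (17) still approaches $\sqrt\varepsilon/2$ as d grows. Thus no sample size that is independent of the number of covariates compensates for separation.

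## 5. General Welfare Functions and Multiple Treatments

The upper bounds do not require two treatments, or that one treatment neutralize the event. Let a planner have any finite set of treatments c and welfare $U_x(c,y)$. Normalize its scale so that, for each x, the differences $U_x(c,1)-U_x(c,0)$ lie in an interval of length one. The welfare of Section 2 satisfies this condition, as does any welfare with values in [0,1/2].

Put $u_x(c,p)=pU_x(c,1)+(1-p)U_x(c,0)$ and $W_x(p)=\max_cu_x(c,p)$. Regret at x is $W_x(p_{sx})-u_x(c,p_{sx})$. Define MR and V(U) as in (2). The plug-in rule maximizes $u_x(c,\varphi_x)$. It breaks ties in favor of a treatment that remains optimal just below $\varphi_x$, or just above if $\varphi_x=0$.

**Theorem 4.** *Fix an environment and $\eta>0$. There is a randomized predictor with MR at most $10\sqrt{V(U)}+\eta$ for every normalized U. For each $\varepsilon>0$, there is a randomized predictor with MR at most $\Pi(\varepsilon)+\eta$ for every normalized U with $V(U)\le\varepsilon$. Deterministic predictors attain twice these bounds.*

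*Proof.* Form the distribution that puts at each kink of $W_x$ in (0,1) a mass equal to the increase in slope, and that puts all remaining mass at 1. Let $\tau_x(v)$ be its quantile function. Then
$$W_x(p)=W_x(0)+W_x'(0+)p+\int_0^1[p-\tau_x(v)]^+dv,$$
and plug-in regret at x equals

$$(18)\qquad \int_0^1r\big(1[\varphi_x>\tau_x(v)],\,p,\,\tau_x(v)\big)\,dv .$$

On [0,1], each line $u_x(c,\cdot)$ lies below a supporting line of $W_x$ with slope $W_x'(0+)+v_c$, for some $v_c\in[0,W_x'(1-)-W_x'(0+)]$. Hence the regret of c is at least

$$(19)\qquad \int_0^1r\big(1[v\le v_c],\,p,\,\tau_x(v)\big)\,dv .$$

Enlarge the environment by splitting each x into m equally likely copies (x,i), with unchanged event probabilities and data. For $j=1,\dots,m$, define a two-treatment planner $t^j$ by $t^j_{(x,i)}=\tau_x(k/m)$, where $k\in\{1,\dots,m\}$ and $k\equiv i+j \pmod m$.

This planner can imitate any SDF for U. When that SDF chooses c, assign to B the fraction of the interval $((k-1)/m,k/m]$ that lies below $v_c$. Since
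$$\int_0^1|\tau_x(\lceil mv\rceil/m)-\tau_x(v)|\,dv\le1/m,$$
(19) gives $V(t^j)\le V(U)+1/m$.

Apply Theorem 2 or Theorem 1(a) to the enlarged environment, using $\varepsilon+1/m$ in the latter case. Report $\varphi_x=\varphi_{(x,I)}$, with I uniform. This predictor does not depend on U. The integrand in (18) has total variation at most 2, so the integral is within 2/m of its mean over $v=1/m,\dots,1$. Therefore regret for U, in each state, is at most the mean regret of $t^1,\dots,t^m$ plus 2/m. Take m large and use continuity of $\Pi$ on $(0,\infty)$.

Finally, replace a randomized $\varphi_x$ by its lower median given $\psi$. At any threshold, the randomized prediction agrees with the decision implied by the median with probability at least 1/2. Hence the expectation of (18) at most doubles. ∎

## 6. Conclusion

With a binary event and x-specific welfare, separating prediction from treatment choice can turn minimax regret $\varepsilon$ into MR of order $\sqrt\varepsilon$. With a suitable predictor it never does worse than this order. A randomized probability, used with ordinary thresholds, has the best worst-case guarantee among all x-specific reports of bounded size.

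These are statements about the worst environment, and the loss may be much smaller in a given application. The constant 10 in Theorem 2 is not claimed to be sharp, and I have no closed form for $\Pi$. The predictors are not confined to a parametric model. Their construction presumes that near-minimax rules for individual planners are available, and it requires a fixed point over a large set of planners. Efficient computation, and the corresponding price when the event has more than two outcomes, are not addressed here.

## Supplemental Appendix A: Related Literature on Prediction for Many Decision Makers

### A.1. Guarantees for a Common Predictor

The framework and the question come from Dominitz and Manski (2025), especially their Section 3.1.1. Andrews and Shapiro (2021) show, for a Bayesian audience with heterogeneous priors, that good rules for communication can differ from good rules for decision.

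The closest construction is the Probing reduction of Langford and Zadrozny (2005). It bounds the squared error of a probability estimate by the mean regret of classifiers trained at x-invariant thresholds spread over the unit interval. The Cauchy–Schwarz inequality then gives a square-root bound on decision regret. That bound is small only when the event probabilities can be estimated accurately. Theorem 2 instead compares each planner with its own minimax regret, however hard the other planners' problems may be.

Research on omniprediction compares a common predictor with the best rule in a specified class. Okoroafor, Kleinberg, and Kim (2025) and Gibbs and Tibshirani (2025) obtain near-optimal sample complexity for losses that do not depend on x. The latter authors combine classifiers fitted at different thresholds, using held-out data. Dwork et al. (2023) allow losses to depend on specified information about individuals, and Balakrishnan et al. (2025) allow a class of subgroups with finite VC dimension. Sample requirements in this literature grow with the complexity of the classes involved. Theorems 1 and 2 identify what can be guaranteed with no complexity restriction and no additional data.

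Simultaneous near-minimax regret across proper losses has also been studied in online forecasting without covariates; see Frongillo et al. (2026) and arXiv:2612.25866. The benchmark there is the best constant forecast in hindsight.

### A.2. Sources of Techniques

Lemma 3 is a form of the Probing inequality with an arbitrary distribution of thresholds. Representation (18) is the mixture representation of Schervish (1989). Lemma 4 is Nash's argument, and its use to pass from an average bound to a uniform one resembles the equivalence theorem of Kiefer and Wolfowitz (1960). The concave-envelope step in Lemma 1 is familiar from Kamenica and Gentzkow (2011). The decoding rule in Appendix B is modeled on maximum mutual information decoding (Csiszár and Körner, 2011).

## Supplemental Appendix B: Proof of Theorem 1(b)

Fix a calibrated pair with distribution $\mu$ on a finite set Z, and let $(e,\ell)$ be given by (4). Fix $\rho\in(0,1)$ and an integer m. Terms o(1) refer to $n\to\infty$, and $\|\cdot\|$ is the sum of the absolute entries of a vector or matrix.

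**Step 1: The environment.** Let $X=\{1,\dots,n\}$, with P uniform. A state is a vector $s=[(\tau_x,p_x),x\in X]\in Z^n$ whose empirical distribution is within $\rho$ of $\mu$. Its event probabilities are the $p_x$. The planners are the vectors $(\tau_x,x\in X)$ that occur in states.

Given s, generate data as follows.

1. Independently across x, let $\omega_x=\tau_x$ with probability $1-\rho$, and let $\omega_x$ be blank otherwise.
2. Given $\omega$, draw $m-1$ decoys in $Z^n$, with all coordinates independent. Coordinate x has distribution $\mu(\cdot|\tau=\omega_x)$, or $\mu$ if $\omega_x$ is blank.
3. Insert s among the decoys at a uniformly random position I, forming a list $s^1,\dots,s^m$.

The data are $\omega$ and the list.

**Step 2: Every planner has $V(t)\le e+3\rho+o(1)$.** Fix a planner t. For $s'\in Z^n$, define a matrix with rows indexed by the values u of $\tau$ and columns by $z\in Z$:
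$$\Delta(s')_{uz}=\frac1n\sum_x1[t_x=u]\,\big(1[s'_x=z]-\mu(z)\big).$$
The planner finds a list entry that maximizes $\|\Delta\|$. If the maximum exceeds $\rho$, it acts optimally for that entry. Otherwise it assigns B at x exactly when $\omega_x$ is not blank and exceeds $t_x$.

Let $\mathsf R$ be the stochastic matrix on Z that keeps $\tau$ and redraws p from $\mu(\cdot|\tau)$. Then $\mu\mathsf R=\mu$. Given the true state s, the coordinates of any one decoy $s'$ are independent, with distributions $(1-\rho)\mathsf R(s_x,\cdot)+\rho\mu$. Hence
$$E_s\Delta(s')=(1-\rho)\Delta(s)\mathsf R,$$
which has norm at most $(1-\rho)\|\Delta(s)\|$. Each entry of $\Delta(s')$ has variance at most 1/n. By Chebyshev's inequality, with probability $1-o(1)$ uniformly in s and t, every decoy satisfies
$$\|\Delta(s')\|\le(1-\rho)\|\Delta(s)\|+\rho^2 .$$
On this event there are two cases.

*(i) Suppose $\|\Delta(s)\|>\rho$.* Every decoy has a strictly smaller norm than s. The planner selects the true state and has zero regret.

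*(ii) Suppose $\|\Delta(s)\|\le\rho$.* Every entry of the list has norm at most $\rho$, so the planner uses $\omega$. Its regret is at most the fraction of blanks, which has mean $\rho$, plus
$$\frac1n\sum_xr(1[\tau_x>t_x],p_x,t_x).$$
The empirical distribution of $(t_x,s_x)$ is within $\|\Delta(s)\|+\rho\le2\rho$ of the distribution of $[\tau',(\tau,p)]$ in (4). So the displayed mean is at most $e+2\rho$.

Regret never exceeds one, so the exceptional event contributes o(1).

**Step 3: Some planner has MR near $\ell$ under any scheme of size K.** Draw the coordinates of s independently from $\mu$, and evaluate the planner $t=(\tau_x,x\in X)$ in state s. The vector s fails to be a state with probability o(1). Generate data for such vectors in the same way, and let vectors t that are not planners always choose A. This preserves the size of the scheme and affects average regret by o(1).

Given $\omega$, the true vector has the same distribution as a decoy. Therefore the entries of the list are independent and identically distributed given $\omega$, and I is independent of the data. Write $s^i=(\tau^i,p^i)$. By (1), average regret at x equals
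$$\ell-E\,\frac1m\sum_{i=1}^ma_x[\tau^i,w_x(\psi)]\,(p^i_x-\tau^i_x).$$
Condition on $\omega$ and on the vectors $\tau^1,\dots,\tau^m$. The decisions of these m planners then lie in a fixed set with at most $(m+1)^K$ elements. The variables $p_x^i-\tau_x^i$ are independent, have mean zero by calibration, and lie in intervals of length one. By (15), some planner has MR at least
$$\ell-\left[\frac{K\ln(m+1)}{2m}\right]^{1/2}-o(1).$$

**Step 4: Convex combinations.** Any point of $\mathcal A$ is a finite combination $\sum_j\alpha_j(e_j,\ell_j)$. Run the construction independently on disjoint blocks of covariate values, giving block j probability $\alpha_j$. States and planners are now tuples. Step 2 applies block by block. Step 3 applies to each block after also conditioning on the states and data of the other blocks. Thus both conclusions hold for every $(e,\ell)\in\mathcal A$.

The concave function $\Pi$ is continuous at $\varepsilon>0$. Hence we can choose $(e,\ell)\in\mathcal A$ with $e<\varepsilon$ and $\ell>\Pi(\varepsilon)-\eta/2$. Choose $\rho$ so that $e+3\rho<\varepsilon$, then take m large, and then take n large. ∎
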